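# The Price of Mixing in Dictionary Compression of a Mixture of Sources with Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much a dictionary code loses on a mixture of $K$ sources. A packet of length $n$ is compressed with the help of $T$ earlier packets, of total length $m=nT$. We consider static codes that copy phrases from this memory and carry one of $k$ states from phrase to phrase. Classification into $k$ clusters is a special case. For fixed $k$ and a fixed mixture of distinct stationary ergodic sources, we prove that the redundancy is at least $(\Gamma_k-o(1))\,n/\log m$ as $m$ and $n/\log m$ grow, whatever the parsing rule. For hidden Markov sources with positive entropy rates and $n,T\ge\log^3m$, classification attains this bound without knowing the source parameters. The constant $\Gamma_k$ is explicit and depends only on the products of the weights and the entropy rates. Consequently, grouping the sources by Hellinger distance can miss it by an arbitrarily large factor. For Markov sources with transition probabilities bounded away from zero, we also determine the order of the minimax redundancy when $K\ge2k$ and both may grow, provided that $n$ and $T$ exceed a power of $\log m$ and $k$ is not too large relative to $n$.

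## I. Introduction

Short packets are hard to compress in isolation, because they end before their statistics can be learned. A memory of earlier packets, shared by the encoder and the decoder, can supply these statistics. Beirami, Huang, Sardari and Fekri [1] studied this setting when each packet comes from one of $K$ sources, and proposed to cluster the memory. A statistical compressor can then mix the models of the clusters. They remarked that a dictionary compressor cannot do so, and they assigned each packet to the cluster nearest in Hellinger distance instead. In their experiments, the dictionary compressor gained the most from clustering.

The limits derived in [1] concern unrestricted codes, so they leave three questions about dictionaries open. How much is lost when several sources share a dictionary code? Is classification the best use of $k$ code tables? Which sources should share a table when $k<K$?

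For a single Markov source, dictionary codes are well understood. The fixed-database Lempel–Ziv code [3] has redundancy of order $\log\log m/\log m$ per letter [4], and a modification achieves $O(1/\log m)$ [5]. The latter order is also achieved by Tunstall-type codes [6] and by unigram models over $m$ tokens [7]. Universal variable-to-fixed length codes for a parametric family have redundancy of order $\log\log m/\log m$ [8]–[10]. For mixtures, it was observed in [2] that a context tree of bounded depth, trained without clustering, has redundancy linear in $n$.

The converses closest to ours are those for universal variable-to-fixed length codes. They use a dictionary that parses each sequence in only one way. A dictionary of substrings of the memory offers exponentially many parsings, and the encoder chooses among them after seeing the packet. Such freedom can improve a code [11], and it leaves the phrases with no tractable distribution. To our knowledge, the limit for mixtures under unrestricted parsing has not been determined.

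This paper makes the following contributions.

- We prove a lower bound for every static $k$-state dictionary code and every fixed mixture of stationary ergodic sources. It allows arbitrary parsing, and it allows the code to be designed for the true sources.
- For hidden Markov sources with positive entropy rates, we attain the bound, including its constant, when $n,T\ge\log^3m$. The code is learned from the unlabeled memory and uses its states only to classify the packet.
- For a $d$-dimensional family of Markov sources with transition probabilities bounded away from zero, we find the minimax trade-off among $m$, $K$ and $k$, under the size conditions (5) below. The loss stops growing with $K$ once $K$ exceeds both $2k$ and about $(\log m)^{d/2}$.
- We construct a mixture of three sources for which the best Hellinger partition into two clusters recovers an arbitrarily small fraction of the first-order gain that two clusters can provide.

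Section II defines the codes, and Section III states the problem. Section IV treats a fixed mixture, and Section V treats a growing number of sources. Section VI compares clustering criteria, and Section VII concludes. The longer proofs are collected in the appendix.

## II. Background on Dictionary Codes

Let $\mathcal X$ be an alphabet of size $A\ge2$, and write $[k]=\{1,\dots,k\}$. Logarithms are in base 2 unless another base is shown. We allow real code lengths, which arithmetic coding realizes within two bits per packet.

A *$k$-state dictionary code* consists of nonnegative weights $q_0(\sigma)$ and $q(s,\sigma'|\sigma)$, where $\sigma,\sigma'\in[k]$ and $s$ is a nonempty word. They satisfy
$$\sum_\sigma q_0(\sigma)\le1,\qquad \sum_{s,\sigma'}q(s,\sigma'|\sigma)\le1\quad\text{for every }\sigma .$$
A word that has positive weight for some pair of states is a *phrase*. The code has *width at most $m$* if, for every $j$, its phrases have at most $m$ distinct prefixes of length $j$. This holds for any dictionary of $m$ words. For $m\ge A$, it also holds for the dictionary formed by all letters and all substrings of a memory of $m$ letters.

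A *description* of $x^n$ is a sequence $(\sigma_0,s_1,\sigma_1,\dots,s_j,\sigma_j)$ such that $x^n$ is a prefix of $s_1\cdots s_j$ but not of $s_1\cdots s_{j-1}$. Its weight is
$$q_0(\sigma_0)\prod_{t=1}^j q(s_t,\sigma_t|\sigma_{t-1}).$$
The code length $l(x^n)$ is the negative logarithm of the largest such weight. Let $Q(x^n)$ be the sum of these weights, so that $l(x^n)\ge-\log Q(x^n)$. Our lower bounds hold even for the length $-\log Q(x^n)$.

For $k=1$, this class contains Tunstall codes, unigram token models, and fixed-database Lempel–Ziv codes with any fixed prefix code for the pointers and lengths. Larger $k$ permits switching among $k$ tables inside a packet. We call a code a *classification code* if its state never changes. Such a code names one of $k$ tables and uses it for the whole packet.

The codes are static, in the sense that the state is all they remember about the current packet. Gzip also copies from the current packet and transmits new Huffman tables, and these features lie outside the model.

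## III. Problem Setup

Let $\mu_1,\dots,\mu_K$ be distinct stationary ergodic sources with entropy rates $h_1,\dots,h_K$. A packet is generated by choosing source $i$ with probability $w_i>0$ and drawing $n$ letters from it. As in [1], the encoder and the decoder share $T$ independent packets, of total length $m=nT$, without their source indices.

A *scheme* maps the memory to a $k$-state dictionary code whose phrases are letters or substrings of memory packets. This code has width at most $m$. The redundancy on a new independent packet $X^n$ is
$$R=\mathbf E\,l(X^n)-H(X^n).$$
For a scheme, the expectation includes the memory. If $H_n^{(i)}$ is the entropy of $n$ letters from source $i$, then
$$\sum_iw_iH_n^{(i)}\le H(X^n)\le\sum_iw_iH_n^{(i)}+H(\mathbf w).\tag{1}$$

Call $a_i=w_ih_i$ the *load* of source $i$. For a partition $c:[K]\to[k]$, define
$$\Gamma(c)=\sum_{i=1}^K a_i\log\frac{\sum_{j:c(j)=c(i)}a_j}{a_i},\qquad \Gamma_k=\min_c\Gamma(c).\tag{2}$$
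Terms with $a_i=0$ are zero.

A *hidden Markov source* is the output of a stationary irreducible finite-state chain that emits a random letter at each transition, with a law depending on that transition. Ergodic Markov sources of every finite order are included. If $1/C_0$ is the least stationary probability of a hidden state, then conditioning on that state gives
$$\mu(uv)\le C_0\,\mu(u)\mu(v)\qquad\text{for all words }u,v.\tag{3}$$

## IV. Fundamental Limits of Dictionary Compression for a Fixed Mixture

In this section the mixture and $k$ are fixed.

### A. The Lower Bound

**Theorem 1.** *Let the sources be distinct, stationary and ergodic. If $m\to\infty$ and $n/\log m\to\infty$, then, uniformly over all $k$-state dictionary codes of width at most $m$,*
$$R\ge(\Gamma_k-o(1))\frac n{\log m}.$$

*Proof:* See Appendix A. ∎

Since the bound is uniform, it holds for every scheme and every realization of the memory. The constant has a simple interpretation. A phrase conveys at most about $\log m$ bits, so a packet from source $i$ needs at least about $nh_i/\log m$ phrases. Unless the state already identifies the source, each long phrase must identify it again.

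### B. Achievability by Classification

**Theorem 2.** *Let the sources be distinct hidden Markov sources with positive entropy rates and at most $F$ hidden states each. Let $m\to\infty$ with $n,T\ge\log^3m$. There is a scheme, depending only on $A,K,k,F,n$ and $T$, that produces classification codes and has*
$$R=(\Gamma_k+o(1))\frac n{\log m}.$$

*Proof:* See Appendix B. ∎

Under these assumptions, no rule for switching among $k$ tables improves on classification in the $n/\log m$ term. This supports the architecture proposed in [1].

**Remark.** Dependence within a source contributes nothing to $\Gamma_k$. Coding long blocks of fixed length separately would lose about $\lim_j(H_j^{(i)}-jh_i)$ bits per block. This is the excess entropy [13], and it is positive unless the source is memoryless. The proof avoids this loss by cutting only at occurrences of a suitable marker word.

**Corollary 3.** *Under the assumptions of Theorem 2, put $\bar h=\sum_ia_i$ and $v_i=a_i/\bar h$. The least redundancy of a one-state scheme is*
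$$\big(\bar h\,H(\mathbf v)+o(1)\big)\frac n{\log m}.$$
*Redundancy $o(n/\log m)$ is achievable with $k$ states if and only if $k\ge K$.*

*Proof:* By (2), $\Gamma_1=\bar hH(\mathbf v)$. Since all loads are positive, $\Gamma(c)=0$ exactly when $c$ is injective. Apply Theorems 1 and 2. ∎

**Corollary 4.** *Suppose that the sources are as in Theorem 1 and $\Gamma_k>0$. If a sequence of schemes has $R=O(\log n)$ as $n\to\infty$, then $\log m=\Omega(n/\log n)$.*

*Proof:* Otherwise $n/\log m=\omega(\log n)$ along a subsequence. Since $m\ge n$, Theorem 1 applies and gives $R=\omega(\log n)$ there. ∎

For Markov sources, a statistical code achieves $O(\log n)$ with no side information [8]. A static dictionary code with too few states therefore needs a memory almost exponential in $n$ to match it.

## V. Minimax Redundancy for a Growing Number of Sources

Fix an order $r\ge0$ and a number $0<\epsilon_0<1/A$. Let $\Lambda_d$ be the family of stationary Markov sources of order $r$ whose transition probabilities are all at least $\epsilon_0$. Its dimension is $d=A^r(A-1)$.

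Let $\bar R(n,m,K,k)$ be the infimum over $k$-state schemes of the supremum of $R$ over mixtures of at most $K$ members of $\Lambda_d$, with arbitrary weights. Put
$$\ell=\log_Am,\qquad \Psi=\min\left\{\log\frac Kk,\ \frac d2\log\Big(1+\frac{\ell}{k^{2/d}}\Big)\right\}.\tag{4}$$

**Theorem 5.** *Let $m\to\infty$, and let $K$ and $k$ vary subject to*
$$K\ge2k,\qquad k\le(n/\log^2n)^{d/2},\qquad n,T\ge\ell^{2d+1}.\tag{5}$$
*Then*
$$\bar R(n,m,K,k)=\Theta(n\Psi/\ell),$$
*with constants depending only on $A$, $r$ and $\epsilon_0$. If in addition $\Psi\to\infty$, then $\bar R(n,m,K,k)=(1+o(1))\,n\Psi/\ell$.*

*Proof:* See Appendix C. ∎

Within (5), the theorem describes three regimes.

| Regime | Order of $\bar R/n$ |
|---|---|
| $K\le\ell^{d/2}$ | $\ell^{-1}\log(K/k)$ |
| $2k\le\ell^{d/2}\le K$ | $\ell^{-1}\log(\ell^{d/2}/k)$ |
| $\ell^{d/2}\le2k$ | $k^{-2/d}$ |

The analysis in [1] separates small and large mixtures at about $n^{d/2}$ sources, the number that a packet can distinguish. For dictionary codes, the phrase length $\ell$ takes the place of $n$. When $k=1$, the second row has the order known for universal variable-to-fixed length codes [8]–[10], and shows that free parsing does not improve it. In the third row, single-letter phrases already achieve the optimal order.

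## VI. Clustering Criteria for Dictionary Codes

We return to a fixed mixture. Say that a system *follows the partition $c$* if it encodes each packet from source $i$ by naming $c(i)$ and then using a one-state code for that cluster. The phrases are again letters or substrings of the memory. This idealizes a classifier that makes no errors.

**Proposition 6.** *Under the assumptions of Theorem 2, the least redundancy of a system that follows $c$ is $(\Gamma(c)+o(1))\,n/\log m$.*

*Proof:* Apply Theorem 1 with one state to the mixture within each cluster, and average over the clusters. The constants average to $\Gamma(c)$, and conditioning on the cluster lowers $H(X^n)$ by at most $\log k$. The matching upper bound follows from (12) in Appendix B, which is proved for every partition. ∎

With $\mathbf v$ as in Corollary 3, we have $\Gamma(c)=\bar h\,[H(\mathbf v)-H(\mathbf v_c)]$, where $\mathbf v_c$ lists the total $\mathbf v$-mass of each cluster. The best partition thus makes the cluster loads as even as possible, as measured by entropy. Similarity between the sources plays no part at this order.

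For memoryless sources with letter distributions $\theta_i$, the population form of the clustering objective in [1] is
$$\sum_iw_i\,d_H(\theta_i,u_{c(i)}).\tag{6}$$
Here $d_H$ is the Hellinger distance, and the centers $u_1,\dots,u_k$ are optimized.

**Proposition 7.** *For every $\gamma>0$ there is a mixture of three binary memoryless sources, with positive entropy rates, for which the two-cluster minimizer $c_H$ of (6) satisfies*
$$\Gamma_2\le\gamma,\qquad 1-\gamma\le\Gamma(c_H)\le\Gamma_1\le1+\gamma .$$

*Proof:* Let the probabilities of the letter 1 be $\frac12+\epsilon^2$, $\frac12-\epsilon^2$ and $\frac14$. Give these sources the weights $\frac{1-\epsilon}2$, $\frac{1-\epsilon}2$ and $\epsilon$.

The partition $\{1,2\},\{3\}$ has cost $O(\epsilon^2)$ in (6). Every other partition joins source 3 to another source, and so costs $\Omega(\epsilon)$ by the triangle inequality. Hence $c_H$ is the first partition when $\epsilon$ is small.

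As $\epsilon\to0$, the loads tend to $(\frac12,\frac12,0)$. Therefore $\Gamma(c_H)$ and $\Gamma_1$ tend to 1, while the value of $\Gamma$ for $\{1\},\{2,3\}$ tends to 0. ∎

**Remark.** The mixture in this example is fixed before $m$ grows. The conclusion concerns memories large enough for a phrase to distinguish the sources. It makes no claim about the memory sizes used in the experiments of [1].

## VII. Conclusion

For a fixed mixture of hidden Markov sources with positive entropy rates, and $n,T\ge\log^3m$, the best static $k$-state dictionary code has redundancy $(\Gamma_k+o(1))\,n/\log m$. The lower bound extends to all stationary ergodic sources. Within this class of codes, classification is optimal to first order, and the best clusters balance the loads $w_ih_i$. We have not treated codes that also copy from the current packet, or the exact constant for sources that a phrase can only partly distinguish.

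## Appendix

The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

### A. Proof of Theorem 1

Both lower bounds follow from the next lemma. We write $D(\mu_i\|Q)$ for the relative entropy on words of length $n$.

**Lemma 8.** *Let $\mu_1,\dots,\mu_K$ be stationary. Suppose that $\psi:\mathcal X^b\to[K]$ satisfies $\mu_i\{\psi\ne i\}\le\epsilon$ for every $i$. Let $L\ge2b$ be an integer, let $0<\eta<1$ and $m\ge A$, and put $V=1+4\epsilon n/L$. For every $k$-state code of width at most $m$, there are a partition $c$ and numbers $\beta_i\in[0,1]$ such that*
$$\sum_{i:c(i)=\sigma}\beta_i\le1\qquad\text{for every }\sigma\in[k],\tag{7}$$
*and, for every $i$,*
$$D(\mu_i\|Q)\ge(1-\eta)\left[\frac{n(h_i-2/\log m)}{\log(mA^L\log m)}-V\right]_+\log\frac1{\beta_i}-V\log\frac1\eta .\tag{8}$$
*Here $[x]_+=\max\{x,0\}$ and $0\cdot\infty=0$.*

*Proof:* We run the code as a random generator, and show that it is unlikely to imitate one source for long.

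*Step 1: Segments.* Assign any unused weight in each state to a single letter, and any unused initial weight to some state. This cannot decrease $Q$, and the width remains at most $m$. The weights now define an infinite random sequence of states and phrases, and $Q$ is the law of its first $n$ letters.

Group the phrases into consecutive *segments* $U_1,U_2,\dots$, closing each segment as soon as its length is at least $L$. Given the past, the law of the next segment depends only on the current state.

A segment has *class $i$* if $\psi$ maps more than half of its length-$b$ windows to $i$. Let $\beta_i$ be the maximum, over starting states, of the probability that a segment has class $i$. Let $c(i)$ be a maximizing state. The classes are disjoint, so (7) holds.

Fix $i$. We may assume that $Q(x^n)>0$ whenever $\mu_i(x^n)>0$, since otherwise the divergence is infinite. Let $N$ be the index of the segment containing position $n$. It is a stopping time bounded by $n$. For $Q(x^n)>0$, let $N_*(x^n)$ be the least value of $N$ that has positive probability jointly with $x^n$.

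*Step 2: Many segments are needed.* Each of the first $N$ segments, truncated at position $n$, is a word of length less than $L$ followed by a nonempty prefix of a phrase. Once its length is fixed, there are at most $A^Lm$ possibilities for it. Hence at most $\binom nj(mA^L)^j$ words have $N_*=j$. It follows that
$$\sum_{x^n:Q(x^n)>0}(mA^L\log m)^{-N_*(x^n)}\le\Big(1+\frac1{\log m}\Big)^n\le2^{2n/\log m}.$$
Nonnegativity of relative entropy now gives
$$nh_i\le H_n^{(i)}\le\mathbf E_iN_*\cdot\log(mA^L\log m)+\frac{2n}{\log m},\tag{9}$$
where $\mathbf E_i$ is expectation under $\mu_i$.

*Step 3: Few segments have the wrong class.* Let $B(x^n)$ count the length-$b$ windows of $x^n$ that $\psi$ does not map to $i$. By stationarity, $\mathbf E_iB\le\epsilon n$.

A segment has at least $L/2$ windows. If it is not of class $i$, then at least $L/4$ of them are not mapped to $i$. The first $N-1$ segments lie inside $x^n$ and are disjoint. Thus, in every run that produces $x^n$, at most
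$$W(x^n)=1+4B(x^n)/L$$
of the first $N$ segments fail to have class $i$. Note that $\mathbf E_iW\le V$.

*Step 4: A supermartingale.* Take $\beta\in(0,1]$ with $\beta\ge\beta_i$, and define
$$g(u)=\eta+\frac{1-\eta}\beta\,\mathbf 1\{u\text{ has class }i\}.$$
The conditional mean of $g(U_j)$ given the past is at most one. By optional stopping, $\prod_{j\le N}g(U_j)$ has mean at most one.

On class $i$, the weighted arithmetic–geometric mean inequality gives $g\ge\beta^{-(1-\eta)}\ge1$. Elsewhere $g=\eta$. In every run that produces $x^n$, the logarithm of the product is therefore at least
$$G(x^n)=(1-\eta)\big(N_*(x^n)-W(x^n)\big)\log\frac1\beta-W(x^n)\log\frac1\eta .$$
Hence $\sum_{x^n}Q(x^n)2^{G(x^n)}\le1$, which implies $D(\mu_i\|Q)\ge\mathbf E_iG$.

If the expression inside the brackets in (8) is positive, substitute (9) and $\mathbf E_iW\le V$, and let $\beta$ decrease to $\beta_i$. Otherwise (8) follows from $D(\mu_i\|Q)\ge0$. ∎

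To prove the theorem, observe that (1) gives
$$R\ge\sum_iw_iD(\mu_i\|Q)-H(\mathbf w).\tag{10}$$

Fix a small $\delta>0$, and take $\eta=\delta$, $\epsilon=\delta^2$ and $L=\lceil\delta\log m\rceil$. Any two of the sources differ in the probability of some word. By the ergodic theorem, a classifier $\psi$ with error at most $\epsilon$ exists for some fixed $b$. For large $m$ we have $L\ge2b$, so Lemma 8 applies.

Here $V\le(4\delta+o(1))n/\log m$. The positive part in (8) is eventually at least $(1-C\delta)h_in/\log m$, where $C$ depends only on the mixture and $A$. This is trivial when $h_i=0$. By (7) and the log-sum inequality within each cluster,
$$\sum_ia_i\log\frac1{\beta_i}\ge\Gamma(c)\ge\Gamma_k .$$
Substitution in (10) yields
$$R\ge\Big[(1-\delta)(1-C\delta)\Gamma_k-4\delta\log\frac1\delta-o(1)\Big]\frac n{\log m},$$
uniformly over the codes. Let $\delta\to0$. ∎

### B. Proof of Theorem 2

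We first record three consequences of (3). Part (b) uses the convergence of the excess entropy series [13]. Part (c) uses the standard construction of built-up sets [12].

**Lemma 9.** *Let $\mu$ be stationary and ergodic, with entropy rate $h>0$, and suppose that it satisfies (3). Let $0<\delta<1$.*

*(a) If $1\le|u|\le n$, a packet from $\mu$ contains the word $u$ with probability at least $\kappa\min\{1,n\mu(u)/|u|\}$. Here $\kappa$ depends only on $C_0$.*

*(b) There is a nonempty word $z$ with $\mu(z)>0$ such that, for all $t\ge|z|$ and $\lambda\ge1$,*
$$I\big(X^t;X_{t+1}^{t+\lambda}\,\big|\,X^t\text{ ends with }z\big)\le\delta .$$

*(c) For this $z$, there is $\kappa>0$ such that for all large $\lambda$ some set $\mathcal G\subset\mathcal X^\lambda$ satisfies*
$$\mu(\mathcal G)\ge1-2^{-\kappa\lambda},\qquad|\mathcal G|\le2^{(1+\delta)h\lambda},$$
*and every word in $\mathcal G$ contains at least $(1-\delta)\mu(z)\lambda$ occurrences of $z$.*

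*Proof:* (a) Split the packet into $\lfloor n/|u|\rfloor$ disjoint slots of length $|u|$, and let $Y$ count those equal to $u$. Then $\mathbf EY\ge n\mu(u)/(2|u|)$. By (3), $\mathbf EY^2\le\mathbf EY+C_0(\mathbf EY)^2$. The Cauchy–Schwarz inequality gives $\mathbf P[Y>0]\ge\mathbf EY/(1+C_0\mathbf EY)$.

(b) By (3), $H(X^{j+t})\ge H(X^j)+H(X^t)-\log C_0$. Iterating gives $H(X^j)-jh\le\log C_0$. The nonnegative numbers $e_j=H(X_{j+1}|X^j)-h$ therefore have a finite sum. For $t\ge j$,
$$I\big(X^t;X_{t+1}^{t+\lambda}\,\big|\,X_{t-j+1}^t\big)=\sum_{p=0}^{\lambda-1}(e_{j+p}-e_{t+p})\le\sum_{p\ge j}e_p .$$
Choose $j\ge1$ so that the right side is at most $\delta$. For each value $z$ of the conditioning word, the conditional information is nondecreasing in $t$ and $\lambda$, by stationarity. Its limit has average at most $\delta$ over $z$. Some $z$ of positive probability therefore has the required property.

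(c) Fix a small $\gamma>0$, and choose $\epsilon>0$ with $(C_0\epsilon)^\gamma\le1/4$. By the ergodic theorem and the Shannon–McMillan–Breiman theorem [12], there are $b\ge1/\gamma$ and a set of words of length $b$ with three properties. It has probability at least $1-\epsilon$, it has size at most $2^{(h+\gamma)b}$, and each of its words contains $z$ at least $(1-\gamma)\mu(z)b$ times.

Put $j=\lfloor\lambda/b\rfloor$. Let $\mathcal G$ consist of the words for which at most $\gamma j$ of the first $j$ disjoint length-$b$ pieces lie outside this set. By (3), each piece lies outside it with conditional probability at most $C_0\epsilon$, given the earlier pieces. Thus
$$1-\mu(\mathcal G)\le2^j(C_0\epsilon)^{\gamma j}\le2^{-j},\qquad \log|\mathcal G|\le j+(h+\gamma)\lambda+(\gamma\lambda+b)\log A .$$
Every word in $\mathcal G$ contains $z$ at least $(1-\gamma)^2\mu(z)(\lambda-b)$ times. A sufficiently small $\gamma$ gives the claim. ∎

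We now construct a code for known sources, and then remove the need to know them. All phrases other than single letters come from the first $\lceil T/2\rceil$ packets, which we call the *first half* of the memory.

*Step 1: The code.* Fix a partition $c$ and $0<\delta\le1/3$. For each source, choose a marker $z_i$ by Lemma 9(b), and set
$$\beta_i=\frac{a_i}{\sum_{j:c(j)=c(i)}a_j},\qquad \lambda_i=\Big\lfloor\frac{(1-2\delta)\log m}{h_i}\Big\rfloor,\qquad J_i=\lfloor(1-\delta)\mu_i(z_i)\lambda_i\rfloor .$$
Let $\mathcal P_i$ be the set of words $s$ for which $z_is$ ends with the $J_i$-th occurrence of $z_i$ after the initial one. Occurrences may overlap. These words are the blocks of the process induced on the marker [12], and they form a prefix-free set.

Let $\mathcal P_i'$ contain the members of $\mathcal P_i$ that occur in the first half. Define a classification code by $q_0(\sigma)=1/k$ and
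$$q(s,\sigma|\sigma)=\frac\delta A\mathbf 1\{|s|=1\}+(1-\delta)\sum_{i:c(i)=\sigma}\beta_i\,\mu_i(s|z_i)\,\mathbf 1\{s\in\mathcal P_i'\}.\tag{11}$$
Since each $\mathcal P_i$ is prefix-free, these weights sum to at most one.

*Step 2: Most windows occur in the memory.* Let the new packet come from source $i$, and drop the index from $\mu_i,h_i,z_i,\lambda_i,J_i$. The set $\mathcal G$ of Lemma 9(c) has size at most $m^{1-\delta}$.

Call a window of length $\lambda$ *good* if it belongs to $\mathcal G$ and occurs in the first half. Each memory packet comes from source $i$ with probability $w_i$. By Lemma 9(a), a given window of the new packet fails to be good with probability at most
$$2^{-\kappa\lambda}+\sum_{u\in\mathcal G}\mu(u)e^{-\kappa T\min\{1,n\mu(u)/\lambda\}}\le2^{-\kappa\lambda}+e^{-\kappa T}+\frac{C\lambda|\mathcal G|}m .$$
We used $xe^{-yx}\le1/y$. The right side is $O(m^{-\kappa'})$ for some $\kappa'>0$.

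*Step 3: A description of the packet.* Use state $c(i)$. Call $t$ *marked* if $X^t$ ends with $z$. Number the marked positions in order, and choose a residue modulo $J$ uniformly at random. Keep the marked positions $t\le n-\lambda$ whose numbers have that residue.

If $t$ is kept and $X_{t+1}^{t+\lambda}$ is good, use as a phrase the letters from $t+1$ through the $J$-th later marked position. This word is a prefix of the good window, so it belongs to $\mathcal P_i'$. These phrases are disjoint. Encode every other letter singly. The randomization serves only the analysis, since $l$ is the minimum over all descriptions.

Consider a position $p$ with $\lambda<p\le n-\lambda$. Suppose that $X_{t+1}^{t+\lambda}$ is good for every $t$ from $p-1-\lambda$ to $p-1$. The first of these windows contains $J$ consecutive marked positions, so one of them is kept. The last kept position before $p$ then starts a phrase that covers $p$. Hence the expected number of letters encoded singly is at most
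$$2\lambda+O(n\lambda m^{-\kappa'})=o(n/\log m).$$
Each of them costs at most $\log(A/\delta)$ bits.

*Step 4: The cost of the phrases.* At a marked position $t\le n-\lambda$, let $S_t$ be the word that runs from $t+1$ through the $J$-th later marked position, truncated to $\lambda$ letters if necessary. Put
$$\xi_t=\log\frac{\mu(S_t|X^t)}{\mu(S_t|z)} .$$
Condition on $t$ being marked. Then $S_t$ is a function of $X_{t+1}^{t+\lambda}$, and its possible values form a complete prefix-free set. So $\xi_t$ is the information density of $X^t$ and $S_t$. Its mean is at most $\delta$, by Lemma 9(b) and data processing.

The mean of the negative part of a log-likelihood ratio is at most $\log e$ times the total variation distance. By Pinsker's inequality, this is at most $\sqrt\delta$ here. Thus
$$\mathbf E\big[[\xi_t]_+\,\big|\,t\text{ marked}\big]\le\delta+\sqrt\delta .$$

By (11), a phrase used at $t$ costs at most
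$$\log\frac1{\mu(S_t|X^t)}+[\xi_t]_++\log\frac1{(1-\delta)\beta_i}.$$
The phrases are disjoint, so the first terms add up to at most $-\log\mu(X^n)$. The other terms are nonnegative, and we may sum them over all kept positions. Each position is marked with probability at most $\mu(z)$. Given the packet, a marked position is kept with probability at most $1/J$. Therefore
$$\mathbf E_i\,l(X^n)\le H_n^{(i)}+\frac{n\mu(z)}J\Big(\log\frac1{(1-\delta)\beta_i}+\delta+\sqrt\delta\Big)+o\Big(\frac n{\log m}\Big).$$
We have $\mu(z)/J=(1+O(\delta)+o(1))\,h/\log m$. Averaging over $i$ and using (1) gives
$$R\le\big(\Gamma(c)+C\sqrt\delta+o(1)\big)\frac n{\log m},\tag{12}$$
where $C$ does not depend on $\delta$.

*Step 5: Unknown sources.* We use a standard consequence of Hoeffding's inequality [14]. Let $\mathcal F$ be a finite list of codes built from the first half, with all lengths in $[0,B]$. Select the code with the least total length on the remaining packets. Its expected length on a new packet exceeds that of the best member of $\mathcal F$ by at most
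$$O\big(B\sqrt{\log(2|\mathcal F|)/T}\big).\tag{13}$$

The number $\mu_i(s|z_i)$ is a sum of products of $|s|+1$ parameters. One factor comes from the law of the hidden state after $z_i$. The others are joint transition and emission probabilities.

Put $G=\lceil\log^2m\rceil$. A probability vector $p$ with $j$ entries can be replaced by $\lceil(G-j)p\rceil/G$, rounded entrywise. The new vector has sum at most one and dominates $(1-j/G)p$. Apply this to the parameters above and to the $\beta_i$ within each cluster. Then (11) still defines a code, and the description in Step 3 lengthens by $O(n/G)=o(n/\log m)$.

Let $\mathcal F$ contain all codes of the form (11) obtained from:

- any partition, and any subprobability parameter vectors on this grid, with $F$ hidden states per source;
- markers of length at most $\log\log m$, and integers $1\le J_i\le\log^2m$;
- $\delta=1/j$, with $3\le j\le\log\log m$.

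This list does not depend on the true sources. It has $(\log m)^{O(1)}$ members. Encoding every letter singly shows that $B=O(n\log\log m)$ suffices. Since $T\ge\log^3m$, the error (13) is $o(n/\log m)$.

For every fixed $\delta=1/j$, the rounded code for an optimal partition eventually belongs to $\mathcal F$. By (12), the selected code has $R\le(\Gamma_k+o(1))n/\log m$. Theorem 1 gives the reverse inequality. ∎

### C. Proof of Theorem 5

Write $\mu_\theta$ for the source with transition probabilities $\theta\in\Lambda_d$. These probabilities are bounded below, so the following facts hold uniformly on $\Lambda_d$.

- Inequality (3) holds with $C_0=\epsilon_0^{-r}$.
- The relative entropy between corresponding rows of $\theta$ and $\theta'$ is at most $C\|\theta-\theta'\|^2$. Hence $D(\mu_\theta\|\mu_{\theta'})\le C(1+n\|\theta-\theta'\|^2)$.
- The chains mix geometrically. The empirical frequencies of words of length $r+1$ in $b\ge2(r+1)$ letters thus have variance at most $C/b$.
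- The vector $\theta$ is a Lipschitz function of the probabilities of these words.

*Lower bound.* Fix a small $\delta>0$ and an integer $K'$ with
$$2k\le K'\le\min\big\{K,\max\{2k,\ell^{d/2}\}\big\}.$$
The uniform source is an interior point of $\Lambda_d$. Near it we can choose $K'$ sources with entropy rates at least $(1-\delta)\log A$ and mutual parameter distances at least $\kappa_\delta K'^{-1/d}$. Give them equal weights.

Classify a window by the source whose probabilities of words of length $r+1$ are nearest to the empirical frequencies. By Chebyshev's inequality, the error is at most $\delta^2$ for $b=\lceil C_\delta K'^{2/d}\rceil$.

Apply Lemma 8 with $\epsilon=\delta^2$, $\eta=\delta$ and $L=\max\{2b,\lceil\delta\ell\rceil\}$. Put $\nu=n/(\ell+L)$. By (5), $\nu=\Omega(\log^2n)$, while $\log K'=O(\log n)$. Since $\ell+L\le2L/\delta$, we have $V\le1+8\delta\nu$. The positive part in (8) is therefore at least $(1-10\delta)\nu$ for large $m$.

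By (7), $\sum_i\beta_i\le k$. Jensen's inequality gives
$$\frac1{K'}\sum_i\log\frac1{\beta_i}\ge\log\frac{K'}k\ge1 .$$
Now (10) shows that every code of width at most $m$ satisfies
$$R\ge(1-\delta')\,\frac{n\log(K'/k)}{(1+\delta)\ell+C_\delta K'^{2/d}},\qquad \delta'=12\delta+9\delta\log\frac1\delta .\tag{14}$$

If $\ell^{d/2}<2k$, take $K'=2k$. Then (14) is $\Omega(nk^{-2/d})$, and $\Psi=O(\ell k^{-2/d})$. Otherwise take $K'=\min\{K,\lfloor\ell^{d/2}\rfloor\}$. The denominator in (14) is then $O(\ell)$, and $\Psi=O(\log(K'/k))$. In both cases $\bar R=\Omega(n\Psi/\ell)$.

Suppose next that $\Psi\to\infty$. Then $K/k\to\infty$ and $\rho=\ell^{d/2}/k\to\infty$. Take $K'=\min\{K,k\lfloor\rho/\log\rho\rfloor\}$. This gives $K'^{2/d}=o(\ell)$ and $\log(K'/k)=(1+o(1))\Psi$. Letting $\delta\to0$ after $m\to\infty$ in (14) yields $\bar R\ge(1-o(1))n\Psi/\ell$.

*Upper bound when $k\ge\ell^{d/2}$.* For every integer $M\ge1$, the set $\Lambda_d$ has a net of at most $M$ points with radius $CM^{-1/d}$. Take $M=\lfloor k/A^r\rfloor$. Use single-letter phrases, and let the state store a net point and the last $r$ letters. Starting from the net point nearest to the true source gives
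$$R\le\log k+O(1)+Cnk^{-2/d}=O(nk^{-2/d}),$$
where the last step uses (5). In this range $\Psi\ge\ell k^{-2/d}/2$, so $R=O(n\Psi/\ell)$.

*Upper bound when $k<\ell^{d/2}$.* Fix a net of at most $\lceil\ell^{d/2}\rceil$ points with radius $C\ell^{-1/2}$, and put $b=\lfloor\ell-2\log_A\ell\rfloor$.

Associate a classification code with each nonempty subset of the net, as follows. If the subset has $M$ points, split it into at most $k$ groups of size at most $\lceil M/k\rceil$, with one state per group and initial weights $1/k$. Give each letter weight $1/(2A)$. Give each word $s$ of length $b$ that occurs in the first half of the memory the weight
$$\frac1{2\lceil M/k\rceil}\sum_{\theta'\text{ in the group}}\mu_{\theta'}(s).$$
Parse the packet into blocks of length $b$. Encode the missing blocks and the final remainder letter by letter.

We bound the probability that a block is missing. Let $p(s)=\sum_iw_i\mu_i(s)$. Sort the words of length $b$ into types by their first $r$ letters and their counts of words of length $r+1$. Since $A^{r+1}\le2d$, there are $O(\ell^{2d})$ types.

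On a type of size $B$, each $\mu_\theta$ is constant and hence at most $1/B$. By Lemma 9(a), a memory packet contains a word $s$ of this type with probability at least $\kappa p(s)\min\{B,n/b\}$. The type therefore contributes at most
$$\sum_{s\text{ in the type}}p(s)e^{-\kappa Tp(s)\min\{B,n/b\}}\le C\Big(\frac1T+\frac{Bb}m\Big).$$
Summing over the types gives $O(\ell^{2d}/T+bA^b/m)=O(1/\ell)$. The expected cost of all letters encoded singly is thus $O(b+n/\ell)=O(n/\ell)$.

Now take the subset formed by one nearest net point for each source in the mixture. It has $M\le\min\{K,\lceil\ell^{d/2}\rceil\}$ points, so $\log\lceil M/k\rceil\le\Psi+O(1)$. For a packet from $\theta$, use the group of its net point $\theta'$. By (3), the sum of $-\log\mu_{\theta'}(s)$ over the blocks is at most $-\log\mu_{\theta'}(X^n)+O(n/b)$. Also $D(\mu_\theta\|\mu_{\theta'})=O(n/\ell)$. With (1), this gives
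$$R\le\frac nb\big(\Psi+O(1)\big).\tag{15}$$

Finally, select the subset using the second half of the memory. There are at most $2^{\lceil\ell^{d/2}\rceil}$ candidates, and their code lengths are $O(n)$. By (13) and (5), selection adds $O(n\sqrt{\ell^{d/2}/T})=O(n/\ell)$. Thus one scheme satisfies (15) for all mixtures. Since $b/\ell\to1$ and $\Psi\ge1/2$ in this range, we obtain $\bar R=O(n\Psi/\ell)$. If $\Psi\to\infty$, this range eventually applies, and (15) gives $\bar R\le(1+o(1))n\Psi/\ell$. ∎
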